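# Exponential Convergence of Infinite Horizon Optimal Trajectories for a Class of Nonholonomic Systems with Quadratic Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast infinite horizon optimal control with a quadratic cost brings a continuous-time nonholonomic system to the origin. The linearization of such a system is not stabilizable, and model predictive control with the same cost can stall for every horizon. We show that the infinite horizon optimum nevertheless converges exponentially in the following cases.

For controllable driftless systems with at most three independent inputs and any positive definite weights, every *regular* optimal trajectory does so. Regular trajectories include all nonsingular ones and all those from a dense set of initial states. Every optimal trajectory converges exponentially for two-input systems that are in chained form or have degree of nonholonomy at most three, and for a car with acceleration input and diagonal weights. For any number of inputs, the cost-to-go along a regular trajectory is $O(t^{-3})$, and a spectral condition gives exponential convergence. The rate depends on the initial state, and an example shows that no uniform exponential estimate is possible.

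**Keywords:** Nonlinear control, Infinite horizon optimal control, Nonholonomic systems

## I. Introduction

Infinite horizon optimal control with a positive definite quadratic cost drives the state to the origin whenever the cost is finite. The speed of convergence determines how long a maneuver lasts and how long a horizon is needed to compute it. If the linearization is stabilizable, the tail of the trajectory follows the linear quadratic regulator (LQR) and decays exponentially. Nonholonomic systems have no such regulator. Mohamed et al. [1] approximate the problem, in discrete time, by a free final time transfer to a set $\Omega_M=\{\phi\le M\}$, and show that the costs converge as $M\to0$. They give no rate, but in their experiments the transfer is short and its duration depends on the initial state. We address the rate in continuous time.

Turnpike theory obtains exponential decay from hyperbolicity of the Hamiltonian system [2], [3], or from a steering effort that is linear in the distance to the target [4]. Both fail for nonholonomic systems. Even for the nonholonomic integrator, the stable Lagrangian manifold is singular at the origin and has infinitely many caustics [5].

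In model predictive control (MPC) without terminal conditions, quadratic costs fail to stabilize the unicycle for any horizon [6]. The established remedies change the cost, using mixed exponents [7], [8] or inverse optimal design in singular coordinates [9]. For the quadratic cost itself, the ball-box estimate [10] bounds the optimal cost by $J^*(x)\le C|x|^{2/s}$, where $s$ is the degree of nonholonomy. The usual Lyapunov argument then gives $J^*(x(t))=O(t^{-1/(s-1)})$. We know of no better general rate in the literature.

Our approach replaces the missing LQR by a convex family of linear quadratic problems, indexed by the costate of the uncontrollable coordinates. We show that this costate converges, and so selects one member of the family. The difficulty is that the selected problem may be only marginally stable. We exclude slow decay in that case by rescaling. The use of proximal subgradients follows Rifford and Trélat [11]. Deducing decay from rescaling and a nonexistence theorem is a known method for elliptic equations [12]. The sign argument in our limit problem resembles one used for neutral atoms in [13].

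The main contribution is exponential convergence of regular optimal trajectories, under a normal form (A1) and a spectral condition (A2). Both are automatic for driftless systems with at most three independent inputs. Under A1 alone, we prove $J^*(x(t))=O(t^{-3})$ along regular trajectories, whatever the degree of nonholonomy. The constants depend on the trajectory, and state and control constraints are not treated. Section II states the problem. Sections III and IV prove the polynomial and exponential rates, and Section V applies them to robot models.

## II. Problem Formulation

Consider the infinite horizon optimal control problem
$$J^*(x_0)=\inf_{u\in L^2}\int_0^\infty c(x,u)\,dt,\qquad c=\tfrac12x^TQx+\tfrac12u^TRu,\tag{IH-OCP}$$
$$\dot x=f_0(x)+G(x)u,\qquad x(0)=x_0,\tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $Q,R>0$. The field $f_0$ and the columns $f_1,\dots,f_m$ of $G$ are smooth, with at most linear growth.

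By weak compactness in $L^2$, the function $J^*$ is lower semicontinuous, and the infimum is attained where it is finite. Every finite-cost trajectory tends to zero, since each passage between the spheres $|x|=\eta$ and $|x|=2\eta$ costs at least a fixed amount.

We call an optimal trajectory **regular** if, for some $t_0\ge0$ and some smooth function $\psi$, the sum $\psi+J^*$ has a local minimum at $x(t_0)$. We call it **nonsingular** if, for some $t_0$, the endpoint map $u\mapsto x(t_0)$ is a submersion at the optimal control.

**Lemma 1.** *Nonsingular optimal trajectories are regular. So are all optimal trajectories from a dense subset of $\{J^*<\infty\}$. In the definition of regularity, $t_0$ can be replaced by any later time.*

*Proof.* In the nonsingular case, take a smooth local right inverse $x'\mapsto u_{x'}$ of the endpoint map through the optimal control. Let $\psi(x')$ be the cost of $u_{x'}$ on $[0,t_0]$. Then $\psi+J^*\ge J^*(x_0)$, with equality at $x(t_0)$.

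A lower semicontinuous function is touched from below by a quadratic at a dense set of points of its domain [14, Ch. 1]. This gives the second claim, with $t_0=0$.

Finally, let $P$ be the flow of the optimal control from $t_0$ to $t$, and let $C(x')$ be the cost of that arc from $x'$. Then $J^*\le C+J^*\circ P$, with equality at $x(t_0)$. Hence $(\psi+C)\circ P^{-1}$ serves at time $t$. ∎

**Assumption 1 (A1).** Near the origin there are coordinates $(y,z)\in\mathbb R^r\times\mathbb R^d$ and an invertible affine feedback, both smooth and preserving the origin, in which (1) reads
$$\dot y=Ay+Bu,\qquad \dot z=q(w,z),\qquad w=(y,u).\tag{2}$$
The new input is again called $u$. Moreover:

1. $(A,B)$ is controllable.
2. $q$ and $\partial_wq$ vanish at $w=0$ for every $z$.
3. The Hessian of $c$ at the origin has no mixed $(w,z)$ block.
4. The quadratic part of $q(\cdot,0)$ vanishes when $Ay+Bu=0$.

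Section V verifies A1 for every driftless system with independent inputs and all weights. After a linear change of $z$, we write the quadratic parts of $c$ and $q_j$ as
$$\tfrac12w^TS_0w+\tfrac12|z|^2\quad\text{and}\quad\tfrac12w^TS_jw,\qquad S_0>0.$$

For $\lambda\in\mathbb R^d$, put $S(\lambda)=S_0-\sum_j\lambda_jS_j$. Its $uu$ block is that of $S_0$, since $q$ is affine in $u$. We can therefore eliminate $u$ from
$$\dot y=Ay+Bu,\qquad \begin{pmatrix}\dot p+A^Tp\\ B^Tp\end{pmatrix}=S(\lambda)w.\tag{3}$$
This gives a linear Hamiltonian system $\dot Y=\mathcal H(\lambda)Y$ for $Y=(y,p)$.

The Brunovský form provides a real polynomial matrix $D(s)$ whose columns are a basis of $\ker[A-sI,\ B]$ for every $s\in\mathbb C$. Define
$$\Pi(\omega,\lambda)=D(i\omega)^*S(\lambda)D(i\omega),\qquad K=\{\lambda:\Pi(\omega,\lambda)\ge0\text{ for all }\omega\in\mathbb R\}.$$
We use two facts.

**(F1)** The number $i\omega$ is an eigenvalue of $\mathcal H(\lambda)$ exactly when $\Pi(\omega,\lambda)$ is singular. The $w$-component of an eigenvector is $D(i\omega)\xi$, with $0\ne\xi\in\ker\Pi(\omega,\lambda)$.

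Indeed, (3) then says that $w\in\ker[A-i\omega I,\ B]$ and that $S(\lambda)w$ is orthogonal to this kernel. Also, $w=0$ forces $p=0$ by controllability. The value $\omega=0$ never occurs, because $\Pi(0,\lambda)=\Pi(0,0)>0$ by item 4 of A1.

**(F2)** If $\lambda\in K$, every Jordan block of $\mathcal H(\lambda)$ with an imaginary eigenvalue has even size.

This is classical. For a controllable pair and a positive input weight, the frequency inequality gives a symmetric solution of the algebraic Riccati equation [15]. The existence of such a solution forces even block sizes [16, Ch. 7].

**Assumption 2 (A2).** For every $\lambda\in K$, the matrix $\mathcal H(\lambda)$ has at most four imaginary eigenvalues, counted with multiplicity.

**Remark 1.** By F1 and F2, this count is a multiple of four. Since $\mathcal H(\lambda)$ has size $2r$, *A2 always holds when $r\le3$.*

## III. A Polynomial Rate for the Infinite Horizon Optimal Control Problem

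In Sections III and IV we assume A1 and fix a regular optimal trajectory. By Lemma 1, we may shift time so that $t_0=0$ and the trajectory stays in a small ball inside the chart. Constants may depend on the trajectory.

With $g=|w|^2+|z|^2$, Taylor's formula gives, for small $x$, all $u$ and some $c_0>0$,
$$\begin{gathered}|q|+|\partial_zq|+|\partial_z^2q|\le C|w|^2,\qquad c\ge\tfrac12|z|^2-C|z|^3+c_0|w|^2,\\ \partial_zc=z+O(g),\qquad \partial_z^2c=I+O(g^{1/2}+g).\end{gathered}\tag{4}$$
Along the trajectory, $g$ is integrable.

### A. Existence of a Limiting Costate

Let $H=p\cdot(Ay+Bu)+\lambda\cdot q-c$. Define the costate by $(\dot p,\dot\lambda)=-\partial_{(y,z)}H$, with $(p,\lambda)(0)=\nabla\psi(x(0))$.

**Lemma 2.** *We have $\partial_uH=0$. Every solution $(\delta w,\delta z)$ of the linearization of (2) that is bounded and compactly supported in $(0,\infty)$ satisfies*
$$\int \partial^2_{(w,z)}(c-\lambda\cdot q)\,[\delta w,\delta z]^2\,dt\ge0.\tag{5}$$

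*Proof.* Apply $u+\theta\,\delta u$ on $[0,T]$, and solve (2) backward from $x(T)$. By regularity, $\psi(x^\theta(0))+\int_0^Tc$ has a local minimum at $\theta=0$. Up to a constant, it equals
$$\psi(x^\theta(0))-\nabla\psi(x(0))\cdot x^\theta(0)-\int_0^T\big[H(x^\theta,u^\theta,p,\lambda)+(\dot p,\dot\lambda)\cdot x^\theta\big]dt.$$
Its first derivative is $-\int\partial_uH\,\delta u$, so $\partial_uH=0$. When $\delta x(0)=0$, its second derivative is the integral in (5). ∎

**Lemma 3.** *The function $e(t)=\int_t^\infty|w|^2$ is integrable, and $\lambda(t)$ has a limit $\lambda_\infty$.*

*Proof.* Put
$$Z(t)=\int_t^\infty|z|^2,\qquad U(t)=\int_0^te,\qquad \Lambda(t)=1+\max_{s\le t}|\lambda(s)|.$$
Since $x\to0$, equations (2) and (4) give
$$|z(t)|+|y(t)|^2\le Ce(t),\qquad |\dot\lambda-z|\le C\Lambda g.\tag{6}$$
Gronwall's inequality yields $\Lambda\le C(1+\int_0^t|z|)=o(\sqrt t)$. Also $\int_0^tg^{1/2}=o(\sqrt t)$ and $U=o(t)$.

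*Step 1: a trajectory that stops.* Fix a large $t$. Keep $w$ on $[0,t]$. On $[t,t+1]$, steer $y(t)$ to zero with $|w|\le C|y(t)|$. Solve for $\tilde z$ backward from $\tilde z(t+1)=0$, and remain at the origin afterward. The difference $\delta(s)=\tilde z(s)-z(s)$ satisfies
$$\delta:=\delta(t)=-z(t)+O(|y(t)|^2),\qquad |\delta(s)-\delta|\le C|\delta|e(s)\quad(s\le t).$$
On $[0,t]$, the adjoint equation gives
$$\tfrac{d}{ds}\big(\lambda\cdot\delta(s)\big)=\partial_zc\cdot\delta(s)+O(\Lambda|w|^2|\delta|^2).$$
By (4), the change in $\psi+\int_0^tc$ is therefore
$$\lambda(t)\cdot\delta+\tfrac12t|\delta|^2+O\Big(|\delta|^2\Big[\Lambda+\int_0^tg^{1/2}+U+t|\delta|\Big]\Big).$$

The new tail costs $O(|y(t)|^2)$. The old tail costs at least $\frac12Z+c_1e$ for some $c_1>0$, because $\int_t^\infty|z|^3\le CeZ=o(e)$. By regularity, the total change is nonnegative. Substituting for $\delta$ and using (6), we obtain
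$$\lambda\cdot z\le\tfrac12(t|z|^2-Z)-c_1e+o(t)|w|^2+CU|z|^2+C\big(o(1)\sqrt t\,|z|+t|z|^2\big)e.$$

*Step 2: a pointwise inequality.* We claim that, for all large $t$,
$$\lambda\cdot z\le\tfrac12(t|z|^2-Z)-\tfrac{c_1}2e+\tfrac{c_1}4t|w|^2+CU|z|^2.\tag{7}$$
Fix a small $\eta>0$. When $t|z|^2\le\eta$, this follows from Step 1. When $t|z|^2>\eta$, each of $|\lambda||z|$, $Z$ and $e$ is $o(t|z|^2)$, so (7) holds again.

*Step 3: integration.* We have $t|z|^2-Z=-(tZ)'$, so the integral of this term is bounded above. Also $\int_0^Tt|w|^2\le U(T)$ and $(\frac12|\lambda|^2)'\le\lambda\cdot z+C\Lambda^2g$. Integrating (7) gives
$$\tfrac12|\lambda(T)|^2+\tfrac{c_1}4U(T)\le C+C\int_0^T(\Lambda^2+U)g.$$
Gronwall's inequality bounds $\Lambda$ and $U$. By (6), both $z$ and $\dot\lambda$ are integrable. ∎

From now on, write
$$\mu=\lambda-\lambda_\infty,\qquad \mathcal H=\mathcal H(\lambda_\infty),\qquad E(t)=\int_t^\infty|Y|^2,\qquad F(t)=\int_t^\infty E.$$
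Both $\dot p+A^Tp$ and $B^Tp$ are $O(|w|+g)$. Observability of $(B^T,A^T)$ gives $|p(t)|\le C\int_t^{t+1}(|w|+g)$. The equation $\partial_uH=0$ makes $u$ a smooth function of $(Y,z,\lambda)$, with $|u|\le C(|Y|+|z|^2)$. Thus $Y,u\to0$. Using (6), we find that $F$ is finite and that, for large $t$,
$$E\asymp e\asymp J^*(x(t)),\qquad |Y|^2+|z|\le CE,\qquad \int_t^\infty|z|^2=o(E).\tag{8}$$
If $E$ vanishes at some time, the trajectory rests at the origin from then on. We assume $E>0$.

For $v\in\mathbb C^{2r}$, let $w_v$ be the vector $w$ that (3) associates with $Y=v$ at $\lambda_\infty$. Define $\nu(v)\in\mathbb R^d$ by $\nu_j(v)=\frac12w_v^*S_jw_v$. Expanding the state and costate equations gives
$$\dot Y=\mathcal HY+\rho,\qquad \dot z=\nu(Y)+o(|Y|^2+|z|^2),\qquad \dot\mu=z+O(|Y|^2+|z|^2),\tag{9}$$
where, for a fixed homogeneous quadratic map $\Phi$,
$$\rho=(\mathcal H(\lambda)-\mathcal H)Y+\Phi(Y)+O\big(|z||Y|+|\mu||Y|^2+|Y|^3+|z|^2\big).\tag{10}$$
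In particular, $|\mu|\le C(F+E)$.

Call $v$ *critical* if it is an eigenvector of $\mathcal H$ with an imaginary eigenvalue. By F1, a critical vector satisfies
$$2\lambda_\infty\cdot\nu(v)=w_v^*S_0w_v>0.\tag{11}$$

**Lemma 4.** *Suppose $t_k\to\infty$ and $E(t_k)/F(t_k)\to0$. Along a subsequence,*
$$\mu(t_k)/F(t_k)\to\sum_j\nu(v_j),$$
*where the $v_j$ are critical and $\sum_j|v_j|^2=1$.*

*Proof.* Let $\Gamma(t)=\int_t^\infty(s-t)Y(s)Y(s)^Tds$, which has trace $F(t)$. Regard $\nu$ as a linear function of $vv^*$. Integrating (9) twice and using (8) gives
$$\mu=\nu(\Gamma)+O(E)+o(F),\qquad \mathcal H\Gamma+\Gamma\mathcal H^T=O(E)+o(F).$$
A subsequence of $\Gamma(t_k)/F(t_k)$ converges to a matrix $\bar\Gamma\ge0$ of trace one, with $\mathcal H\bar\Gamma+\bar\Gamma\mathcal H^T=0$.

The range of $\bar\Gamma$ is invariant under $\mathcal H$, and $\bar\Gamma^{-1/2}\mathcal H\bar\Gamma^{1/2}$ is skew-symmetric on it. Apply $\bar\Gamma^{1/2}$ to a complex orthonormal eigenbasis of this operator. This gives critical vectors with $\bar\Gamma=\sum_jv_jv_j^*$. ∎

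### B. A Wave Packet Construction

Fix a real $\chi\in C_c^\infty(0,1)$ with $\int\chi^2=1$. For $T\ge1$, $\omega\in\mathbb R$ and $\xi\in\mathbb C^m$, define
$$W(t)=D(\tfrac d{dt})\big[\chi(t/T)e^{i\omega t}\xi\big]=\chi(t/T)e^{i\omega t}D(i\omega)\xi+O(1/T).$$
Its real and imaginary parts solve $\delta\dot y=A\delta y+B\delta u$. Plancherel's theorem gives
$$\int W^*S(\lambda_\infty)W\,dt=\frac T{2\pi}\int\xi^*\Pi(\omega+\theta/T,\lambda_\infty)\xi\,|\hat\chi(\theta)|^2d\theta.\tag{12}$$
The left side is the sum of the corresponding integrals for $\operatorname{Re}W$ and $\operatorname{Im}W$.

**Lemma 5.** *Let $I\subset(0,\infty)$ be an interval of length $|I|\ge1$, and put $\Theta=\int_I(|w|+|z|)$. Let $\delta w^0,\dots,\delta w^d$ be smooth solutions of $\delta\dot y=A\delta y+B\delta u$, bounded by $C_0$, with disjoint supports in $I$. Then*
$$\max_j\int(\delta w^j)^TS(\lambda(t))\,\delta w^j\,dt\ge-C(\Theta+|I|\Theta^2),\tag{13}$$
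*where $C$ depends only on $C_0$ and the trajectory. Moreover, $\lambda_\infty\in K$.*

*Proof.* Start the linearized $z$-equation from zero at the left end of $I$. Since $z$ has $d$ components, some combination $\sum_j a_j\delta w^j$ with $\sum_j a_j^2=1$ gives $\delta z=0$ at the right end. Gronwall's inequality gives $|\delta z|\le C\Theta$.

The $ww$, $wz$ and $zz$ blocks of the Hessian in (5) are $S(\lambda)+O(|w|+|z|)$, $O(|w|+|z|)$ and $O(1)$. Hence (5) implies (13).

If $\lambda_\infty\notin K$, then by (12) some real packet has a negative integral for $S(\lambda_\infty)$. Move $d+1$ adjacent translates of it to infinity. Then $\Theta\to0$ and $\lambda\to\lambda_\infty$, contradicting (13). ∎

**Theorem 1.** *Under A1, every regular optimal trajectory satisfies*
$$J^*(x(t))=O(t^{-3}),\qquad \int_0^\infty(|x|+|u|)\,dt<\infty.$$

*Proof.* We show that
$$F(t)=O(t^{-2}).\tag{14}$$
Since $E(t)\le2F(t/2)/t$, the first claim then follows from (8). The second follows by the Cauchy–Schwarz inequality on dyadic intervals.

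Suppose $t^2F(t)$ is unbounded. Choose $t_k\to\infty$ at which it equals its running maximum and tends to infinity. Put $\varepsilon=\varepsilon_k=F(t_k)^{1/2}$. Then $\varepsilon t_k\to\infty$ and $F(t_k/2)\le4\varepsilon^2$, so
$$E(t_k)\le8\varepsilon^2/t_k=o(\varepsilon^3).$$
By Lemma 4, we may assume that $\mu(t_k)/\varepsilon^2\to\bar\nu=\sum_j\nu(v_j)$. By (11), $\bar\nu\ne0$. Hence some critical $v$ has $b_0:=\bar\nu\cdot\nu(v)>0$. Write $w_v=D(i\omega)\xi$, where $\omega\ne0$.

Fix $L$, and let $T=L/\varepsilon$ and $I=[t_k,t_k+(d+1)T]$. Equations (8) and (9) give $\Theta=o(\varepsilon)$ and $\mu=\varepsilon^2(\bar\nu+o(1))$ on $I$. The right side of (13) is therefore $o(\varepsilon)$.

Take the $\delta w^j$ to be adjacent translates of $\operatorname{Re}W$. The polynomial $\xi^*\Pi(\cdot,\lambda_\infty)\xi$ is nonnegative and vanishes at $\omega$, hence to at least second order. So (12) is at most $C/T$. The same bound holds for $\operatorname{Re}W$, because $\lambda_\infty\in K$ makes the contribution of $\operatorname{Im}W$ nonnegative. Averaging the oscillation in the terms containing $\mu$, we get
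$$\int(\delta w^j)^TS(\lambda(t))\,\delta w^j\,dt\le\varepsilon\big(C/L-b_0L+o(1)\big).$$
For large $L$, this contradicts (13). ∎

The idea is that a slow tail holds the costate outside $K$, where oscillations have negative second variation. An optimal trajectory cannot do this for long.

## IV. An Exponential Rate for the Infinite Horizon Optimal Control Problem

### A. The Marginally Stable Case

Assume A2, and suppose that $\mathcal H$ has imaginary eigenvalues. By Lemma 5, F1 and F2, they form one pair $\pm i\omega$, $\omega>0$, each with one Jordan block of size two. Choose
$$\mathcal Hv_0=i\omega v_0,\qquad \mathcal Hv_1=i\omega v_1+v_0,\qquad |v_0|=1.$$
Decompose $Y=2\operatorname{Re}(av_0+bv_1)+Y_h$, with $Y_h$ in the hyperbolic spectral subspace. Then
$$\dot a=i\omega a+b+\rho_a,\qquad \dot b=i\omega b+\rho_b.\tag{15}$$
The only possible limit in Lemma 4 is now $\nu_0=\nu(v_0)\ne0$.

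**Lemma 6.** *The $v_1$-coordinate $\gamma$ of $\frac d{d\varepsilon}\mathcal H(\lambda_\infty+\varepsilon\nu_0)v_0\big|_{\varepsilon=0}$ is real and negative.*

*Proof.* The invariant subspace of $\mathcal H(\lambda_\infty+\varepsilon\nu_0)$ near $\operatorname{span}(v_0,v_1)$ is a graph of slope $O(\varepsilon)$ over that span. The restriction to it has matrix
$$\begin{pmatrix}i\omega+O(\varepsilon)&1+O(\varepsilon)\\ \varepsilon\gamma+O(\varepsilon^2)&i\omega+O(\varepsilon)\end{pmatrix}.$$
Thus every eigenvalue $s$ within a small fixed distance $\eta$ of $i\omega$ satisfies
$$(s-i\omega)^2=\varepsilon\gamma+O(\varepsilon^{3/2}).\tag{16}$$

Write $w_{v_0}=D(i\omega)\xi$. For $\varepsilon>0$ and $\omega'$ near $\omega$,
$$\xi^*\Pi(\omega',\lambda_\infty+\varepsilon\nu_0)\xi\le C(\omega'-\omega)^2-\varepsilon|\nu_0|^2.$$
So the matrix $\Pi(\omega',\lambda_\infty+\varepsilon\nu_0)$ has a negative direction at $\omega'=\omega+c_2\sqrt\varepsilon$, for some $c_2>0$. At $\omega'=\omega+\eta$, it is positive definite for small $\varepsilon$. It is therefore singular at some $\omega'$ in between, and $i\omega'$ is an eigenvalue by F1. Now (16) gives $\gamma=-\lim_{\varepsilon\to0}(\omega'-\omega)^2/\varepsilon\le-c_2^2$. ∎

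**Lemma 7.** *Let $\gamma<0$. Suppose $\alpha:[0,\infty)\to\mathbb C$ and $h:[0,\infty)\to[0,\infty)$ satisfy*
$$\alpha''=\gamma h\alpha,\qquad h''=2|\alpha|^2,\tag{17}$$
*with $\alpha'$ bounded and $h\to0$. Then $\alpha\equiv0$ and $h\equiv0$.*

*Proof.* The function $h$ is convex and nonincreasing. Hence $\alpha\in L^2$, and so $\alpha\to0$.

Suppose $\alpha\not\equiv0$. By uniqueness for its linear equation, $\alpha$ vanishes on no interval, so $h>0$. Let $\varphi$ be a real or imaginary part of $\alpha$ that is not identically zero. Then
$$\Big(\varphi^2+\frac{\varphi'^2}{|\gamma|h}\Big)'=-\frac{\varphi'^2h'}{|\gamma|h^2}\ge0.$$
Thus $|\varphi|$ is bounded away from zero at the zeros of $\varphi'$. Since $\varphi\to0$, it is eventually strictly monotone and of one sign. By (17), $|\varphi|$ is then positive and concave on a half-line, so it cannot tend to zero.

Hence $\alpha\equiv0$. Then $h$ is affine and tends to zero, so $h\equiv0$. ∎

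### B. Exponential Convergence

**Theorem 2.** *Assume A1 and A2. Consider a regular optimal trajectory that does not come to rest at the origin in finite time. There is $\kappa>0$ such that*
$$|x(t)|+|u(t)|\le e^{-\kappa t+o(t)},\qquad J^*(x(t))=e^{-2\kappa t+o(t)}.$$
*The number $-\kappa$ is the real part of an eigenvalue of $\mathcal H(\lambda_\infty)$.*

*Proof.* Steps 1–3 show that $F$ decays exponentially. If $\mathcal H$ has no imaginary eigenvalues, Lemma 4 gives $\liminf E/F>0$. Since $F'=-E$, this suffices. Otherwise we use the coordinates in (15).

*Step 1: choice of scale.* Define
$$N=\max\big(|a|^{1/2},|b|^{1/3},|Y_h|^{1/2},E^{1/3},F^{1/2}\big),\qquad \bar N(t)=\max_{s\ge t}N(s).$$
Then $\bar N\to0$. Suppose it does not decay exponentially. For each $k$, there is then $\tau_k\ge k$ with $\bar N(\tau_k+k)>\bar N(\tau_k)/2$. Let $\varepsilon=\varepsilon_k=\bar N(\tau_k+k)$, and choose $t_k\ge\tau_k+k$ with $N(t_k)=\varepsilon$.

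On $[\tau_k,\infty)$, equations (8)–(10) give
$$Y,\mu=O(\varepsilon^2),\qquad b,z=O(\varepsilon^3),\qquad \rho=O(\varepsilon^4).$$
Apply variation of constants to the stable part of $Y_h$ from $\tau_k$, and to the unstable part from infinity. For some $c_3>0$ and all $t\ge t_k$,
$$|Y_h(t)|\le Ce^{-c_3k}\varepsilon^2+C\varepsilon^4=o(\varepsilon^2).$$

*Step 2: compactness.* For $s\ge0$ and $t=t_k+s/\varepsilon$, put
$$\alpha_k(s)=\varepsilon^{-2}e^{-i\omega t}a(t),\qquad \beta_k(s)=\varepsilon^{-3}e^{-i\omega t}b(t),\qquad h_k(s)=\varepsilon^{-2}F(t).$$
The functions $\alpha_k,\beta_k,h_k,h_k'$ are bounded by one, and
$$\alpha_k'=\beta_k+O(\varepsilon),\qquad \beta_k'=\varepsilon^{-4}e^{-i\omega t}\rho_b,\qquad h_k''=\varepsilon^{-4}|Y|^2.$$
These derivatives are bounded. A subsequence therefore converges locally uniformly to $(\alpha,\alpha',h,h')$. Since $N(t_k)=\varepsilon$ and $Y_h=o(\varepsilon^2)$,
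$$\max\big(|\alpha(0)|,|\alpha'(0)|,h(0),|h'(0)|\big)=1.\tag{18}$$
By (14), $h(s)\le C/s^2$.

*Step 3: the limit equations.* For each $s$, we have $\mu(t)/\varepsilon^2\to h(s)\nu_0$. This follows from Lemma 4 if $h(s)>0$, and from $|\mu|\le C(F+E)$ if $h(s)=0$. Also
$$Y=2\varepsilon^2\operatorname{Re}(\alpha_ke^{i\omega t}v_0)+o(\varepsilon^2).$$
Substitute these into (10). Up to a bounded error that tends to zero pointwise, $\beta_k'$ equals $\gamma h\alpha$ plus constant multiples of
$$h\bar\alpha e^{-2i\omega t},\qquad \alpha^2e^{i\omega t},\qquad |\alpha|^2e^{-i\omega t},\qquad \bar\alpha^2e^{-3i\omega t}.$$
As functions of $s$, these four terms tend weakly to zero, by the Riemann–Lebesgue lemma. In the same way, $h_k''$ tends weakly to $2|\alpha|^2$. Hence $(\alpha,h)$ solves (17), and Lemma 7 contradicts (18).

*Step 4: the exact rate.* Since $|Y(t)|^2\le CE(t)\le CF(t-1)$, the vector $Y$ decays exponentially. Let $\kappa$ be the supremum of its exponential decay rates. It is finite because $E'\ge-CE$.

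By (8)–(10), the functions $z,\mu,\rho$ are $O(e^{-\kappa't})$ for every $\kappa'<2\kappa$. Choose $\kappa'\in(\kappa,2\kappa)$ so that $-\kappa'$ is not the real part of an eigenvalue of $\mathcal H$. Variation of constants gives a vector $Y_0$ with
$$Y(t)=e^{\mathcal Ht}Y_0+O(e^{-\kappa't}).\tag{19}$$
By the definition of $\kappa$, the first term has exponent exactly $-\kappa$. So $-\kappa$ is the real part of an eigenvalue, and $|Y(t)|=e^{-\kappa t+o(t)}$. The theorem follows from (8). ∎

### C. Discussion

*a) Why is the convergence exponential?* Scaling in (17) suggests a spiral with amplitude of order $t^{-2}$, but the signs exclude it. A slowly decaying oscillation keeps the costate just outside $K$. There the amplitude equation is that of an undamped oscillator with a weakening spring, and such an amplitude cannot tend to zero.

*b) Can regularity be dropped?* Not under A1 and A2 alone. Take $y,u\in\mathbb C$, unit weights, and the uncontrollable system
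$$\dot y=u,\qquad \dot z_1=\operatorname{Im}(\bar yu),\qquad \dot z_2=\frac{|y|^2(|y|^2-z_1^2)^2}{(1+|x|^2)^3}.$$
Both assumptions hold, with $r=2$. Start at $(1,1,0)$. Finite cost forces $z_2\equiv0$, so $|y|=z_1$ while $z_1>0$. Hence
$$c=\tfrac12(1+z_1^{-2})\dot z_1^2+z_1^2\ge-\dot z_1\sqrt{2(1+z_1^2)}.$$
The right side is a total derivative, and equality means $\dot z_1=-\sqrt2z_1^2/\sqrt{1+z_1^2}$. The optimal state and cost-to-go therefore decay only like $1/t$.

## V. Results for Nonholonomic Robots

### A. Driftless Systems

In this subsection $f_0=0$, $\operatorname{rank}G(0)=m$, and the fields are bracket generating. In particular, $J^*$ is finite everywhere. Put $Q_1=G(0)^TQG(0)$.

**Theorem 3.** *For these systems, A1 holds with $r=m$ for all $Q,R>0$. Moreover:*

*(a) A2 holds if $m\le3$. If $n=m+1$, it holds for each $R$ and an open dense set of $Q$.*

*(b) Let $m=2$. Suppose that the brackets of length at most three span $\mathbb R^n$ at the origin, or that the system is feedback equivalent to chained form near the origin. Then every optimal trajectory, from every initial state, converges exponentially.*

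*(c) Let $m=2$, and let $\omega_1,\omega_2>0$ be the square roots of the eigenvalues of $R^{-1}Q_1$. Every regular optimal trajectory with $x_0\ne0$ satisfies $x(t)=G(0)y_0(t)+O(e^{-\kappa't})$ for some $\kappa'>\kappa$. Here $y_0\not\equiv0$ solves*
$$\ddot y_0+2\sigma\dot y_0+\omega_1\omega_2\,y_0=0,$$
*and $\sigma\in(0,(\omega_1+\omega_2)/2]$ depends on the trajectory.*

*Proof.* Let $z$ range over the $Q$-orthogonal complement of the range of $G(0)$. Define local coordinates by $x=z+G(z)y$. Then $\dot y=u+O(|y||u|)$ and $\dot z=O(|y||u|)$. Taking $\dot y$ as the new input gives A1, with $A=0$ and $B=I$.

System (3) becomes $R\ddot y=Q_1y+\Sigma(\lambda)\dot y$, so
$$\Pi=Q_1+\omega^2R+i\omega\Sigma(\lambda).$$
The matrix $\Sigma(\lambda)$ is skew-symmetric. Up to sign, its entries pair $\lambda$ with the $z$-components of the brackets $[f_i,f_j](0)$. The imaginary eigenvalues of $\mathcal H(\lambda)$ correspond, with multiplicity, to the real zeros of $\det\Pi$.

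(a) The first claim is Remark 1. If $n=m+1$, we can rescale $\lambda$ so that $\Sigma=\lambda\Sigma_1$, with $\Sigma_1$ independent of $Q$. If $\Sigma_1=0$, there are no imaginary eigenvalues. Otherwise $K$ is a symmetric interval, bounded locally uniformly in $Q$. Failure of A2 is then a closed condition on $Q$.

In the interior of $K$ we have $\Pi>0$. At an endpoint, choose a null vector $\xi$ of $\Pi$ and a real plane $\mathcal V$ containing its real and imaginary parts. Add to $Q_1$ a small positive multiple of the orthogonal projection onto $\mathcal V^\perp$. This leaves $K$ unchanged. On bounded sets of $\omega$, the new $\Pi$ dominates a positive multiple of $\Pi|_{\mathcal V}\oplus I$. Since $\det(\Pi|_{\mathcal V})$ is a quartic, the new determinant has at most four real zeros, counted with multiplicity. This proves density.

(b) Traversing a path with speed $u^TRu=x^TQx$ minimizes its cost over all parametrizations, by the arithmetic–geometric mean inequality. Every optimal trajectory therefore satisfies
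$$u^TRu=x^TQx\quad\text{almost everywhere}.\tag{20}$$
If $x_0\ne0$, it never reaches the origin. It also never revisits a state, since $J^*$ strictly decreases.

By Theorem 2, only singular trajectories remain. Such a trajectory carries a nonzero solution $\zeta$ of the homogeneous adjoint equation that annihilates $f_1$ and $f_2$ at all times. Use the coordinates and fields of (2). The $z$-part of $\zeta$ solves a linear equation with integrable coefficients, and its $y$-part tends to zero. Thus $\zeta$ has a nonzero limit.

Differentiating $\zeta\cdot f_i=0$ and using $u\ne0$ gives $\zeta\cdot[f_1,f_2]=0$. Differentiating again gives
$$u_1\eta_1+u_2\eta_2=0,\qquad \eta_i=\zeta\cdot[f_i,[f_1,f_2]].$$
Under the bracket hypothesis, $(\eta_1,\eta_2)$ has a nonzero limit. So eventually $u=\theta(t)(\eta_2,-\eta_1)$, and $(x,\zeta)$ follows an integral curve of a fixed smooth field, with parameter $\int\theta$. Since no state is revisited, $\theta$ has one sign. Hence $\dot x/|\dot x|$ converges.

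In chained form, $\dot x_1=u_1$, $\dot x_2=u_2$ and $\dot x_j=x_{j-1}u_1$ for $j\ge3$. Here $\zeta_2=0$ and $\dot\zeta_{j-1}=-\zeta_ju_1$. Almost everywhere on $\{u_1\ne0\}$, these give $\zeta_3=\dots=\zeta_n=0$, and then $\zeta_1=0$. So this set is null. The state moves monotonically along one integral curve of $f_2$, and $\dot x/|\dot x|$ converges again.

In both cases the remaining length $\ell(t)=\int_t^\infty|\dot x|$ eventually satisfies $\ell\le2|x|\le-C\dot\ell$, by (20). Thus $|x|\le\ell$ decays exponentially.

(c) Choose $y$ so that $R=I$ and $Q_1=\operatorname{diag}(\omega_1^2,\omega_2^2)$. With $\beta=\Sigma_{12}(\lambda_\infty)$, the characteristic polynomial of $\mathcal H$ is
$$(s^2+\omega_1\omega_2)^2-\big((\omega_1+\omega_2)^2-\beta^2\big)s^2.$$
If $|\beta|\ge\omega_1+\omega_2$, all its roots are imaginary, contrary to Theorem 2. Hence $2\sigma=\sqrt{(\omega_1+\omega_2)^2-\beta^2}$ is positive, and the stable factor is $s^2+2\sigma s+\omega_1\omega_2$. Now apply (19). ∎

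Part (b) covers the unicycle, the kinematic car, and a vehicle with any number of on-axle trailers parked in a straight line [17].

**Corollary 1.** *Assume A2, and consider a regular optimal trajectory of such a driftless system with $x_0\ne0$. For a positive definite quadratic $\phi$, its first hitting time of $\Omega_M$ satisfies*
$$T(\Omega_M)\sim\frac1{2\kappa}\log\frac1M\qquad(M\to0).$$
*The least cost of reaching the origin exactly at time $T$ exceeds $J^*(x_0)$ by at most $e^{-2\kappa T/s+o(T)}$, where $s$ is the degree of nonholonomy at the origin.*

*Proof.* By (20) and $\partial_uH=0$, we have $|Y|\le C|x|$. Hence $|x(t)|=e^{-\kappa t+o(t)}$, which gives the first claim. For the second, follow the optimal trajectory until time $T-1$. The ball-box estimate [10] provides a path from there to the origin of length at most $C|x(T-1)|^{1/s}$. Traversing it in unit time costs at most $C|x(T-1)|^{2/s}$. ∎

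### B. The Car with Acceleration Input

The car used in [1] is
$$\dot p_x=v\cos\theta,\qquad \dot p_y=v\sin\theta,\qquad \dot\theta=vu_2,\qquad \dot v=a,$$
where we take the acceleration $a$ and the curvature $u_2$ as inputs.

**Corollary 2.** *For any positive diagonal weights, every optimal trajectory of this system converges exponentially.*

*Proof.* Put $y=(p_x,v\cos\theta)$, $z=(p_y-p_x\tan\theta,\theta)$ and $u_1=\dot y_2$. Then $\dot y=(y_2,u_1)$ and
$$\dot z=\big(-y_1y_2u_2\sec^3z_2,\ y_2u_2\sec z_2\big).$$
So A1 holds with $r=2$, and A2 follows from Remark 1.

A singular covector satisfies $\zeta_v=0$ and $v\zeta_\theta=0$. On an interval where $v\ne0$, the adjoint equations make $(\zeta_{p_x},\zeta_{p_y})$ orthogonal to both $(\cos\theta,\sin\theta)$ and $(-\sin\theta,\cos\theta)$. Thus $\zeta=0$. Every nonconstant trajectory is therefore nonsingular, and Theorem 2 applies. ∎

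### C. Dependence of the Transfer Time on the Initial State

**Proposition 1.** *Consider the nonholonomic integrator $\dot y=u\in\mathbb C$, $\dot z=\operatorname{Im}(\bar yu)$, with unit weights. For small $z_0>0$, every optimal trajectory from $(0,z_0)$ first reaches $z=z_0/2$ at a time of exact order $z_0^{-1/3}$.*

*Proof.* Put $a=e^{it}y$ and $\varepsilon=z_0^{1/3}$. Then $\dot z=\operatorname{Im}(\bar a\dot a)-|a|^2$, and every finite-cost trajectory has cost
$$z_0+\tfrac12\int_0^\infty(|\dot a|^2+z^2)\,dt.$$
The choice $a=\varepsilon^2\chi(\varepsilon t)$ brings $z$ to zero and makes this integral $O(\varepsilon^5)$. The same bound thus holds at the optimum, so $z$ halves by time $C/\varepsilon$.

Conversely, $a(0)=0$ gives $\int_0^T|a|^2\le CT^2\varepsilon^5$. Hence $|z(T)-z_0|\le C(T^2+T)\varepsilon^5$, and halving requires $T\ge1/(C\varepsilon)$. ∎

Thus every optimal trajectory of this system converges exponentially, yet no estimate $|x(t)|\le C|x_0|^\theta e^{-\kappa t}$ with fixed $C,\theta,\kappa>0$ holds near the origin. Since $J^*\ge|z|$, the worst cost-to-go at time $t$ over any ball of initial states around the origin is at least a constant times $t^{-3}$ for large $t$.

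## VI. Conclusions

Under A1, the cost-to-go along a regular optimal trajectory is $O(t^{-3})$. Under the additional condition A2, the trajectory converges exponentially, at a rate selected by its limiting costate. For the vehicle models in Theorem 3(b) and Corollary 2, every optimal trajectory converges exponentially, so it reaches a terminal set in a time at most logarithmic in the inverse size of that set. Proposition 1 shows that the dependence of this time on the initial state is unavoidable.

We have not settled whether A2 can be removed for driftless systems with four or more inputs. It also remains open whether singular optimal trajectories of controllable systems can converge slowly, and whether the results hold in discrete time.
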